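# Approximately-isometric diffusion maps: a short proof and a necessary correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion Maps (DM) represent a dataset in a Euclidean space by diagonalizing a kernel matrix, which is costly for large datasets. The μIDM algorithm of Salhov, Bermanis, Wolf and Averbuch avoids this cost. It selects a dictionary in one scan and outputs a Nyström embedding based on it. Their main theorem asserts that this embedding preserves every diffusion distance up to a prescribed error μ.

In this paper, we show that the theorem is false as stated: on $n$ points in the plane, the error can exceed $\frac29 n^{1/4}\mu$. We then prove the full bound μ after either of two small corrections. The first keeps the scan, the dictionary and the dimension, and changes one matrix in the output formula. The second keeps the output formula and repeats the scan. Both proofs take a few lines and rest on one identity. We also bound the error of the uncorrected algorithm, sharply up to a constant factor.

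*Keywords:* Diffusion maps, Nyström extension, Dictionary construction, Distance preservation

## 1. Introduction

Kernel methods describe a dataset through the affinities between its points. In the DM method [1], these affinities define a random walk, and the points are embedded so that Euclidean distances compare their transition probabilities. The exact embedding requires the spectral decomposition of an $n\times n$ matrix. The Nyström extension [2] replaces it by a much smaller decomposition, based on a subset of the data. Its accuracy depends on how this subset, called the dictionary, is chosen.

Salhov, Bermanis, Wolf and Averbuch [3] choose the dictionary by a membership test that is applied once to each point. Their main result [3, Theorem 5.1] states that the Nyström map of the final dictionary distorts diffusion distances by at most μ. The argument uses eight auxiliary statements, which relate several embedded spaces. The last one [3, Lemma 5.3] assumes that each rejected point satisfies the error criterion for the *final* dictionary. The algorithm, however, checks it only for the dictionary that was available when the point was scanned.

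Related constructions do not face this difficulty, because they measure the distance to a growing subspace, which cannot increase. Engel, Mannor and Meir [4] do so in a single scan of a kernel feature space. The work closest to ours is by Bermanis, Rotbart, Salhov and Averbuch [5, Section 1.3] (see also [6]). They note that an orthogonal projection that moves each point by at most $\mu/2$ distorts distances by at most μ, and they find such a projection by pivoted QR. We use their observation, and show that the dictionary of [3] already satisfies its hypothesis. Replacing a Nyström approximation by an orthogonal projection is also familiar in matrix approximation [7].

In this paper, we show that the gap in [3] cannot be closed, so **Theorem 5.1 of [3] has no proof in its printed form**. We are not aware of an earlier counterexample. What we prove instead is its conclusion, for every dataset, every scanning order and the same constant μ, after a correction to the algorithm. The proof places all the embeddings in one space, where a single lemma replaces the eight auxiliary statements. No result of [3] is used.

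The paper is organized as follows. Section 2 gives the definitions. Section 3 proves the corrected theorem. Section 4 presents the counterexample and the bound for the uncorrected algorithm. Section 5 concludes.

## 2. Problem formulation

Let $M=\{x_1,\dots,x_n\}\subset\mathbb R^m$ consist of distinct points, and let $\mu>0$. Vectors are columns, and $\|\cdot\|$ is the Euclidean norm or the induced operator norm. Matrices are indexed by data points or by their numbers, and $X_{(S,S')}$ is the submatrix of $X$ with rows in $S$ and columns in $S'$. All the constructions in this section are those of [3].

**Definition 2.1** *(μ-isometric maps).* Maps $\Phi$ and $\Psi$ from $M$ into Euclidean spaces are *μ-isometric* if
$$\big|\,\|\Psi(x)-\Psi(y)\|-\|\Phi(x)-\Phi(y)\|\,\big|\le\mu\qquad\text{for all }x,y\in M.$$

### 2.1. Diffusion map

Fix $\varepsilon>0$. Let $K$ have the entries $k(x,y)=e^{-\|x-y\|^2/\varepsilon}$, and let $Q$ be the diagonal matrix of the degrees $q(x)=\sum_{y\in M}k(x,y)$. A Gaussian kernel matrix on distinct points is positive definite [8, Chapter 6]. Hence, so is $A\triangleq Q^{-1/2}KQ^{-1/2}$.

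Let $A=\phi\Sigma\phi^T$ be its full spectral decomposition. Put $w_x\triangleq q(x)^{-1/2}e_x$, where $e_x$ is the standard basis vector of $x$. The DM embedding is
$$\Phi(x)\triangleq\Sigma\phi^Tw_x .$$

### 2.2. The Nyström map and the dictionary

For a nonempty set $S\subseteq M$ of size $s$, the Nyström approximation of $A$ is
$$\widehat A_S\triangleq A_{(M,S)}A_{(S,S)}^{-1}A_{(S,M)}. \tag{2.1}$$
Its columns indexed by $S$ equal those of $A$. They form a basis of its range, which we denote by $V_S$. Write $\widehat A_S=\widehat\phi_S\Lambda_S\widehat\phi_S^T$, where $\Lambda_S$ is diagonal and the $s$ columns of $\widehat\phi_S$ are an orthonormal basis of $V_S$.

**Definition 2.2** *(Orthogonal Nyström-based Map, ONM).* The ONM of $S$ is $\widehat\Phi_S(x)\triangleq\Lambda_S\widehat\phi_S^Tw_x\in\mathbb R^s$.

The vectors $\widehat\Phi_S(y)$, $y\in S$, are a basis of $\mathbb R^s$, because $\widehat\phi_S$ sends them to the independent vectors $Aw_y$. This justifies the next definition.

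**Definition 2.3** *(Membership error).* Let $x\in M$ and $S'=S\cup\{x\}$. Let $T$ be the linear map with $T\widehat\Phi_S(y)=\widehat\Phi_{S'}(y)$ for all $y\in S$, called the Map-to-Map transformation in [3]. The membership error of $x$ is
$$\beta_S(x)\triangleq\|T\widehat\Phi_S(x)-\widehat\Phi_{S'}(x)\|.$$

**Algorithm 2.1** *(μIDM, Algorithm 5.1 in [3]).*

1. Set $S_1=\{x_1\}$.
2. For $j=2,\dots,n$, set $S_j=S_{j-1}\cup\{x_j\}$ if $\beta_{S_{j-1}}(x_j)>\mu/2$, and $S_j=S_{j-1}$ otherwise.
3. Output the dictionary $S=S_n$ and the map $\widehat\Phi_S$.

Theorem 5.1 of [3] asserts that this output is μ-isometric to $\Phi$.

## 3. Distance accuracy of the corrected μIDM

The ONM coordinates are the rows of $Q^{-1/2}\widehat A_S\widehat\phi_S$. The first correction uses the rows of $Q^{-1/2}A\widehat\phi_S$ instead, that is, the map
$$\Psi_S(x)\triangleq\widehat\phi_S^TAw_x\in\mathbb R^s .$$

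**Theorem 3.1.**

*(a) Let $S$ be the dictionary of Algorithm 2.1. Then $\Psi_S$ is μ-isometric to $\Phi$. Moreover, for all $x,y\in M$,*
$$0\le\|\Phi(x)-\Phi(y)\|^2-\|\Psi_S(x)-\Psi_S(y)\|^2\le\mu^2. \tag{3.1}$$

*(b) If $\beta_S(x)\le\mu/2$ for all $x\in M\setminus S$, then $\widehat\Phi_S$ is μ-isometric to $\Phi$. Such a dictionary is obtained by repeating the scan, keeping the points already selected, until a whole scan adds no point.*

To prove the theorem, we move all the embeddings into $\mathbb R^n$. Define
$$f(x)\triangleq Aw_x=\phi\,\Phi(x),\qquad f_S(x)\triangleq\widehat A_Sw_x=\widehat\phi_S\widehat\Phi_S(x).$$
The matrices $\phi$ and $\widehat\phi_S$ have orthonormal columns. Thus, $f$ has the same pairwise distances as $\Phi$, and $f_S$ has the same pairwise distances as $\widehat\Phi_S$. By Eq. (2.1), $f_S=f$ on $S$. Lemma 3.2 identifies what the membership test measures.

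**Lemma 3.2.** *For every nonempty $S\subseteq M$ and every $x\in M$, $\beta_S(x)=\|f_S(x)-f(x)\|$.*

**Proof.** Both $\widehat\phi_{S'}T$ and $\widehat\phi_S$ send the basis vector $\widehat\Phi_S(y)$, $y\in S$, to $f(y)$, so they are equal. Therefore, the isometry $\widehat\phi_{S'}$ sends $T\widehat\Phi_S(x)-\widehat\Phi_{S'}(x)$ to $f_S(x)-f_{S'}(x)$. Finally, $f_{S'}(x)=f(x)$ because $x\in S'$. □

**Proof of Theorem 3.1.** (a) Each $x_j$ either belongs to $S_j$ or was rejected by the test against $S_{j-1}=S_j$. In both cases, Lemma 3.2 gives
$$\|f(x_j)-f_{S_j}(x_j)\|\le\mu/2. \tag{3.2}$$
Since $f_{S_j}(x_j)\in V_{S_j}\subseteq V_S$, every $f(x)$ lies within $\mu/2$ of $V_S$. Hence, the component of $f(x)-f(y)$ orthogonal to $V_S$ has norm at most μ. Its component in $V_S$ has norm $\|\Psi_S(x)-\Psi_S(y)\|$. Pythagoras' theorem gives Eq. (3.1), and the triangle inequality gives the μ-isometry.

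(b) By Lemma 3.2, $\|f_S(x)-f(x)\|\le\mu/2$ on $M$, so the triangle inequality gives the μ-isometry. The repeated scans terminate because $M$ is finite. The last scan tests every point of $M\setminus S$ against the final dictionary $S$, which verifies the hypothesis. □

The map $\Psi_S$ agrees with the ONM on $S$, so it is still exact on the dictionary. It needs one additional product $A\widehat\phi_S$, which takes $O(n^2s)$ operations. This is within the $O(n^2s^2+ns^3)$ operations that [3] allots to the membership tests. The correction in part (b) may require several scans and a larger dictionary.

## 4. Distance accuracy of the uncorrected μIDM

The vector $f_S(x)$ is the element of $V_S$ that agrees with $f(x)$ in the coordinates indexed by $S$. It is an oblique projection of $f(x)$, and it can move away from $f(x)$ when $S$ grows. This section quantifies the effect. For the output $\widehat\Phi_S$ of Algorithm 2.1, let
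$$E\triangleq\max_{x,y\in M}\big|\,\|\widehat\Phi_S(x)-\widehat\Phi_S(y)\|-\|\Phi(x)-\Phi(y)\|\,\big|.$$

### 4.1. A counterexample

**Theorem 4.1.** *Let $\varepsilon>0$, let $h\ge5$ be an integer and let $n=2h^4+4$. There are distinct points $x_1,\dots,x_n\in\mathbb R^2$ and a value $\mu>0$ for which*
$$E>\tfrac29\,n^{1/4}\mu>\mu .$$

In the construction, two points and a large cluster lie in perpendicular directions from $x_1$, and all of them are rejected. The last point lies on the diagonal and is accepted. Its inclusion creates an error between each of the two points and every member of the cluster.

**Proof.** Let
$$u_1=(0,0),\quad u_2=(0,h),\quad u_3=(0,-h),\quad u_4=\dots=u_{n-1}=(1,0),\quad u_n=(2,2).$$
The cluster $J=\{4,\dots,n-1\}$ has $2h^4$ indices. For $t>0$, set
$$x_j=\sqrt{\varepsilon t/2}\,\big(u_j+(jt,0)\big),\qquad\gamma=t\,n^{-3/2},\qquad\mu=3h^2\gamma .$$
These points are distinct for small $t$. All limits below are taken as $t\to0$ with $h$ fixed. Writing $k_{ij}=k(x_i,x_j)$ and $q_i=q(x_i)$, we have
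$$k_{ij}=1-\tfrac t2\|u_i-u_j\|^2+O(t^2),\qquad q_i=n+O(t). \tag{4.1}$$
Let $r_S=K-K_{(M,S)}K_{(S,S)}^{-1}K_{(S,M)}$. Then $A-\widehat A_S=Q^{-1/2}r_SQ^{-1/2}$, so the $j$-th coordinates of $f$ and of its error are
$$f(x_i)_j=\frac{k_{ij}}{q_i\sqrt{q_j}},\qquad\big(f(x_i)-f_S(x_i)\big)_j=\frac{r_S(i,j)}{q_i\sqrt{q_j}}. \tag{4.2}$$

*The dictionary.* For $S_1=\{x_1\}$, Eq. (4.1) gives
$$r_{S_1}(i,j)=k_{ij}-k_{i1}k_{1j}=t\langle u_i,u_j\rangle+O(t^2).$$
By Lemma 3.2 and Eq. (4.2),
$$\frac{\beta_{S_1}(x_i)^2}{\gamma^2}\longrightarrow\sum_{j=1}^n\langle u_i,u_j\rangle^2=
\begin{cases}2h^4+4h^2,& i=2,3,\\ 2h^4+4,& i\in J,\\ 8h^4+8h^2+64,& i=n.\end{cases}$$
The test compares the left side with $(\mu/2\gamma)^2=\frac94h^4$. Since $h>4$, the first two limits are strictly below this threshold, and the third is strictly above it. Thus, for small $t$, the algorithm rejects $x_2,\dots,x_{n-1}$ and outputs $S=\{x_1,x_n\}$.

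*The diffusion distance between $x_2$ and $x_3$.* Put $c_j=\langle u_2-u_3,u_j\rangle$, so that
$$c=(0,\,2h^2,\,-2h^2,\,0,\dots,0,\,4h).$$
Since $\|u_2\|=\|u_3\|$, Eq. (4.1) gives $k_{2j}-k_{3j}=tc_j+O(t^2)$. Summing over $j$ gives $q_2-q_3=4ht+O(t^2)$. Hence, by Eq. (4.2),
$$\gamma^{-1}\big(f(x_2)-f(x_3)\big)_j\longrightarrow c_j-\frac{4h}{n}. \tag{4.3}$$
The number $4h/n$ is the mean of the entries of $c$, and subtracting the mean does not increase the norm. Therefore,
$$\lim\gamma^{-1}\|f(x_2)-f(x_3)\|\le\|c\|=\sqrt{8h^4+16h^2}<3h^2. \tag{4.4}$$

*The ONM distance between $x_2$ and $x_3$.* The Schur complement $r_S$ is obtained from $r_{S_1}$ by one more step of Gaussian elimination:
$$r_S(i,j)=r_{S_1}(i,j)-\frac{r_{S_1}(i,n)\,r_{S_1}(n,j)}{r_{S_1}(n,n)}
=t\Big(\langle u_i,u_j\rangle-\tfrac18\langle u_i,u_n\rangle\langle u_n,u_j\rangle\Big)+O(t^2).$$
For $j\in J$, this gives $r_S(2,j)=-\frac{th}2+O(t^2)$ and $r_S(3,j)=\frac{th}2+O(t^2)$. By Eqs. (4.2) and (4.3),
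$$\gamma^{-1}\big(f_S(x_2)-f_S(x_3)\big)_j\longrightarrow h-\frac{4h}n,\qquad j\in J.$$
Keeping only these $2h^4$ coordinates and using $n\ge1254$, we get
$$\lim\gamma^{-1}\|f_S(x_2)-f_S(x_3)\|\ge\sqrt2\,h^3\Big(1-\frac4n\Big)>\frac75h^3. \tag{4.5}$$

For all sufficiently small $t$, Eqs. (4.4) and (4.5) yield
$$\frac E\mu>\frac{\frac75h^3-3h^2}{3h^2}=\frac{7h}{15}-1\ge\frac{4h}{15}\ge\frac29n^{1/4}>1,$$
where we used $h\ge5$ and $5<n^{1/4}\le\frac65h$. □

For example, $h=5$ gives $n=1254$ and $\mu=75\gamma$. For small $t$, the diffusion distance between $x_2$ and $x_3$ is below $74\gamma$, while their ONM distance is above $176\gamma$.

### 4.2. A matching upper bound

**Theorem 4.2.** *Let $\rho=\sum_{x\in M}q(x)\big/\min_{x\in M}q(x)$. For every dataset and every $\mu>0$,*
$$E\le(2\rho)^{1/4}\mu\qquad\text{and}\qquad\|A-\widehat A_S\|\le\frac{\mu}{\sqrt2}\sqrt{n-s}\,\|Q\|^{1/2}.$$

The proof is given in Appendix A. For the datasets of Theorem 4.1, $\rho\to n$ as $t\to0$. Thus, the exponent $1/4$ is optimal, and the constant in the first bound is within a factor of six of the best one.

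The spectral estimates in [3, Lemma 5.4 and Proposition 5.5] also depend on [3, Lemma 5.3]. The second bound, together with Weyl's inequality, recovers both of them with an additional factor $\sqrt2$.

## 5. Discussion and conclusions

Once all the embeddings are placed in $\mathbb R^n$, the μIDM test is seen to measure one scaled column of $A-\widehat A_S$. A single scan therefore finds a subspace that lies within $\mu/2$ of every embedded point. Orthogonal projection on this subspace has the accuracy claimed in [3], with the same dictionary, dimension and order of complexity. The Nyström map projects obliquely on the same subspace, and it can lose a factor of order $\rho^{1/4}$. It regains the bound μ when the rejected points satisfy the criterion for the final dictionary, which one more scan can check.

## Appendix A. Proof of Theorem 4.2

Put $\tau=\mu/2$, $q_j=q(x_j)$ and $B=A^{1/2}$, and let $b_j$ be the $j$-th column of $B$. Let $\Pi_j$ be the orthogonal projection on the span of $\{b_i:x_i\in S_j\}$. Substituting $A=B^TB$ in Eq. (2.1) gives the standard identity (see [9])
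$$R_j\triangleq A-\widehat A_{S_j}=B(I-\Pi_j)B.$$
By Eq. (3.2), $\|R_je_j\|\le\tau\sqrt{q_j}$. In addition, $R_je_j=0$ when $x_j\in S$.

Let $G$ be the matrix with the columns $g_j=(I-\Pi_j)b_j$. The dictionaries are nested, so for $i\le j$,
$$\langle g_i,g_j\rangle=\langle b_i,g_j\rangle=(R_j)_{ij}.$$
In particular, $\|g_j\|^2\le\|R_je_j\|\le\tau\sqrt{q_j}$. Bounding the operator norm of $G^TG$ by its Frobenius norm gives
$$\|G\|^4\le\sum_{i,j}\langle g_i,g_j\rangle^2\le2\sum_j\|R_je_j\|^2\le2\tau^2\sum_{x_j\notin S}q_j. \tag{A.1}$$

By nestedness again, $H\triangleq(I-\Pi_n)B=(I-\Pi_n)G$. Thus, $\|H\|\le\|G\|$ and $\|He_j\|\le\|g_j\|$. Since $A-\widehat A_S=H^TH$, we have $\|A-\widehat A_S\|\le\|G\|^2$, and Eq. (A.1) gives the second bound. Similarly,
$$\|f(x_j)-f_S(x_j)\|=\frac{\|H^THe_j\|}{\sqrt{q_j}}\le\frac{\|G\|\,\|g_j\|}{\sqrt{q_j}}\le\tau\Big(\frac{2\sum_iq_i}{q_j}\Big)^{1/4}\le\tau(2\rho)^{1/4}.$$
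The first bound follows from the triangle inequality. □
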